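# Solving Order of Magnitude Distance Constraints: A Short Correctness Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Davis (1999) gave a polynomial-time algorithm for systems of constraints, each saying that one pair of points is much closer together than another. He proved it correct when the difference in scale is infinite, and also, in Euclidean space, when it is a finite ratio $B$ exceeding the number $n$ of variables. We give one short proof of both theorems. A solution is built by starting all variables at a single point and separating them by successively smaller moves. Each constraint first becomes true while its smaller distance is exactly zero, and later moves are too small to spoil it, so the construction needs no error estimates. The finite-ratio theorem is obtained for $B>1$ with $B\ge n-1$, in every non-empty metric space without isolated points.

## 1. Introduction

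Write $ab\ll cd$ for the requirement that the distance from $a$ to $b$ be much smaller than the distance from $c$ to $d$. The main result of Davis (1999) is that his procedure solve_constraints decides whether a system of such constraints is consistent, and if so returns a *cluster tree* that describes solutions.

His proof, the only one we know of, takes sixteen lemmas and corollaries for the two readings of "much smaller". Its geometric part positions the nodes of the tree and then bounds the displacement accumulated along each branch. This is done once for infinite ratios. It is done again for finite ratios, using a specially chosen scale factor, a geometric series, and upper and lower bounds on every distance.

We avoid that work by following the rounds of the algorithm instead of the branches of the tree. In the round that disposes of $ab\ll cd$, the symbols $c$ and $d$ are separated while $a$ and $b$ stay together. If symbols that are still together occupy *the same point*, the constraint holds trivially, under either reading. It remains only to observe that a small enough move preserves a strict inequality.

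This gives self-contained proofs of the following results, numbered as in Davis's paper.

1. The algorithm is correct in every order-of-magnitude space, and runs in polynomial time (Theorem 1).
2. In such a space, the number of rounds in a successful run is the least number of non-zero orders of magnitude in any solution (Theorem 2).
3. For a finite ratio $B>1$ with $B\ge n-1$, the algorithm is correct in every non-empty metric space without isolated points (Theorem 3). Davis states this for Euclidean space and $B>n$.

His extensions to other kinds of constraints and his decision procedure for the first-order theory are separate results, which we do not treat.

Several ingredients come from earlier work. The algorithm is Davis's. So are the longest-edge argument behind Lemma 1 and Theorem 2, the choice of points in Lemma 3(a), and the reasoning about clusters in Lemma 4. Building a tree from successive connected components goes back to Aho, Sagiv, Szymanski, and Ullman (1981), and Bryant, Semple, and Steel (2004) apply that method to ranked trees. These two papers construct trees rather than points in a given space. The description of a hierarchy by nested partitions is classical (Johnson, 1967), and Heitzig (2002, Proposition 10) places such a hierarchy on the line by keeping track of cluster widths. Breaking ties by ever smaller perturbations is familiar from linear programming (Charnes, 1952). Our contribution is to use that device, round by round, in place of the estimates.

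Section 2 illustrates the idea, and Sections 3 and 4 give the definitions. The theorems are stated in Sections 5 and 6 and proved in the appendix.

## 2. Examples

In these examples the points lie on the real line, and $ab\ll cd$ means $B|a-b|<|c-d|$.

**Example 1:** Take the constraints $ab\ll bc$ and $bc\ll cd$. Their left sides link $a,b,c$, so put these three at $0$ and put $d$ at $1$. The second constraint now reads $0<1$, and we set it aside. The remaining left side links only $a$ and $b$, so move $c$ to some $\varepsilon>0$. The first constraint now reads $0<\varepsilon$. The second still holds if $\varepsilon$ is small.

**Example 2:** Add the constraint $cd\ll ad$. The left sides now link all four symbols, and nothing can be split off. In a solution, the longest right side would be spanned by at most three distances, each much smaller than it. For $B\ge3$ this is impossible.

## 3. Order-of-magnitude spaces

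The following restates Davis's axioms A.1–A.8. We write $<$ for the ordering of orders of magnitude.

**Definition 1:** An *om-space* consists of a non-empty set of points, an infinite totally ordered set of *orders of magnitude* with least element $0$, and a symmetric function $\mathrm{od}$ from pairs of points to orders of magnitude, such that:

- O.1 $\mathrm{od}(p,q)=0$ if and only if $p=q$.
- O.2 $\mathrm{od}(p,r)\le\max(\mathrm{od}(p,q),\mathrm{od}(q,r))$.
- O.3 For every point $p$ and every $\delta>0$, there is an infinite set containing $p$ in which any two distinct points are at distance $\delta$.

A small move leaves a larger distance unchanged:

$$\text{if }\ \mathrm{od}(p,p')<\mathrm{od}(p,q),\ \text{ then }\ \mathrm{od}(p',q)=\mathrm{od}(p,q). \tag{1}$$

Indeed, O.2 gives $\le$ when applied to $p',p,q$, and gives $\ge$ when applied to $p,p',q$.

Fix a set $V$ of $n$ symbols. An *edge* is an unordered pair $uv$ of symbols, where $u=v$ is allowed. A *valuation* assigns a point to each symbol. Under a valuation, the *length* $|uv|$ is the distance between the points assigned to $u$ and $v$. The *diameter* of a non-empty set of symbols is the greatest length of an edge within it.

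## 4. Cluster Trees

**Definition 2:** A *cluster tree* is a rooted tree whose leaves are the symbols and whose internal nodes have two or more children each. Nodes carry non-negative labels. Leaves have label $0$, and an internal node other than the root has a smaller label than its parent.

We identify a node with the set of symbols below it, and write $\ell(uv)$ for the label of the lowest node containing $u$ and $v$.

**Definition 3:** Under a valuation in an om-space, a non-empty set $C\subseteq V$ is a *cluster* if $|xy|<|xz|$ for all $x,y\in C$ and $z\in V\setminus C$. The valuation *instantiates* a cluster tree if:

- (i) every internal node is a cluster;
- (ii) every cluster is a node;
- (iii) of two nodes with different labels, the one with the smaller label has the smaller diameter;
- (iv) nodes labelled $0$ have diameter $0$.

This is Davis's Definition 5, with clusters read as sets of symbols, as in the proof of his Lemma 3. The reading matters only when symbols share a point, and there it is needed. Otherwise, sending $a,b$ to one point and $c,d$ to another would instantiate the tree computed for $ab\ll cd$ while violating that constraint.

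## 5. Constraints

A valuation in an om-space *satisfies* the constraint $ab\ll cd$ if $|ab|<|cd|$. The edge $ab$ is the *short* of the constraint, and $cd$ is its *long*. Let $\mathcal S$ be a finite non-empty system of constraints whose set of symbols is $V$. A *solution* is a valuation satisfying all of them.

Here is Davis's algorithm. We treat an equivalence relation on $V$ as a set of edges.

```
procedure solve_constraints(S)
  T := the tree with the single node V;  m := n;
  repeat
     H := the equivalence relation on V generated by the shorts of S;
     if every long of S is in H then return false;
     for each current leaf N of T that meets several classes of H
        label N with m, and make the pieces into which H divides N
        its children;
     delete from S each constraint whose long is not in H;
     m := m - 1
  until S is empty;
  label each leaf 0;
  below each leaf with several symbols, attach those symbols as
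     leaves labelled 0;
  return T
```

The original also begins by rejecting any constraint whose long is $cc$. Omitting that test does not affect the output, because such a constraint is never deleted.

**Theorem 1:** Let $\Omega$ be any om-space. If $\mathcal S$ has no solution in $\Omega$, then solve_constraints returns **false**. Otherwise it returns a cluster tree that has an instantiation in $\Omega$, and every instantiation of that tree is a solution. The algorithm can be implemented in time $O(ne+s)$, where $\mathcal S$ has $s$ constraints and mentions $e$ distinct edges.

We call a pass through the main loop a *round*.

**Theorem 2:** Suppose that solve_constraints returns a tree after $k$ rounds. In any om-space, every solution has at least $k$ different non-zero lengths, and some instantiation of the tree has exactly $k$.

## 6. Finite order of magnitude comparison

Now fix a real number $B>1$, and let valuations take values in a metric space. A valuation *satisfies* $ab\ll cd$ if $B|ab|<|cd|$. As in Davis's Definition 6, it *instantiates* a cluster tree if

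$$\text{it satisfies } ab\ll cd \text{ whenever } \ell(ab)<\ell(cd). \tag{2}$$

**Theorem 3:** Let $B>1$ and $B\ge n-1$. Let $\Omega$ be a non-empty metric space without isolated points, such as a Euclidean space of positive dimension. Then all the conclusions of Theorem 1 hold in $\Omega$.

The bound $n-1$ cannot be lowered. The algorithm rejects the system $v_jv_{j+1}\ll v_1v_n$ $(1\le j<n)$ in its first round. Yet if $B<n-1$, placing each $v_j$ at the integer $j$ solves it.

## 7. Conclusions

The correctness of the algorithm rests on two observations. If it gets stuck, then in any solution some edge would be spanned by a path of much shorter ones. If it finishes, its rounds tell us how to pull a single point apart into a solution. The size of $B$ matters only for the first observation. The second requires only that the space have room for small moves, which is why no Euclidean structure is needed.

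## Appendix A. Proofs

### Proof of Theorems 1 and 3

Let $\mathcal S_i$ be the system at the start of round $i$, let $H_i$ be the relation computed from it, and let $H_0$ contain all edges. The systems shrink, so $H_0\supseteq H_1\supseteq\cdots$. Say that round $i$ *cuts* the edges of $H_{i-1}\setminus H_i$.

Every long of $\mathcal S_i$ lies in $H_{i-1}$. A round that does not return **false** therefore cuts an edge, and so increases the number of classes. There are at most $n-1$ such rounds, and the algorithm halts.

**Lemma 1:** If the algorithm returns **false**, then $\mathcal S$ has no solution in an om-space, and none in a metric space when $B\ge n-1$.

**Proof:** Suppose that round $i$ returns **false** and that we have a solution. Let $cd$ be a long of $\mathcal S_i$ of greatest length. Then $ab\ll cd$ is satisfied for every short $ab$ of $\mathcal S_i$, and in particular $c\ne d$. Since $cd\in H_i$, a path of at most $n-1$ such shorts joins $c$ to $d$. In an om-space, O.2 gives $|cd|<|cd|$. In a metric space, the triangle inequality gives $|cd|<(n-1)|cd|/B\le|cd|$. Both are absurd. □

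In the next three lemmas, assume that the algorithm returns $T$ after $k$ rounds.

**Lemma 2:** $T$ is a cluster tree, with $\ell(uv)=n+1-i$ if round $i$ cuts $uv$, and $\ell(uv)=0$ if no round does. Every constraint $ab\ll cd$ of $\mathcal S$ has $\ell(ab)<\ell(cd)$.

**Proof:** Since the relations are nested, the leaves after round $i$ are the classes of $H_i$. A node split in round $i$ gets at least two children and the label $n+1-i>0$. Each child is split in a later round or is labelled $0$. Thus $T$ is a cluster tree.

If round $i$ cuts $uv$, the lowest node containing $u$ and $v$ is one split in that round. If no round cuts $uv$, that node lies within a class of $H_k$ and has label $0$.

Finally, each constraint is deleted in the round $i$ that cuts its long. Its short lies in $H_i$, and so is cut later or never. □

**Lemma 3:**

(a) In an om-space, choose $\delta_1>\dots>\delta_k>0$, as Definition 1 permits. There is a valuation under which the edges cut in round $i$ have length $\delta_i$, for each $i$, and all other edges have length $0$.

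(b) In a non-empty metric space without isolated points, there is a valuation with property (2).

**Proof:** Start with all symbols at one point. At stage $i=1,\dots,k$, we move each class of $H_i$, as a whole, to a point of its own.

(a) Each class of $H_{i-1}$ sits at some point $p$. Send the classes of $H_i$ inside it to distinct members of the set given by O.3 for $p$ and $\delta_i$. Edges cut in round $i$ acquire length $\delta_i$, and edges of $H_i$ keep length $0$. An edge cut earlier is longer than $\delta_i$, and each of its ends moves by at most $\delta_i$. By (1), applied to each end in turn, its length is unchanged.

(b) Every ball of positive radius is infinite, so we can send the classes of $H_i$ to distinct points by moves as small as we like. Then $ab\ll cd$ is satisfied for all $ab\in H_i$ and $cd\notin H_i$, because $|ab|=0<|cd|$. The comparisons secured in this way at earlier stages are finitely many strict inequalities between continuous functions of the positions. Take the moves small enough to preserve them.

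If $\ell(ab)<\ell(cd)$, then by Lemma 2 some $H_i$ contains $ab$ but not $cd$. Hence the final valuation has property (2). □

The last lemma serves only to translate to and from Definition 3.

**Lemma 4:** In an om-space, (a) every instantiation of $T$ has property (2), and (b) the valuation of Lemma 3(a) instantiates $T$.

**Proof:** (a) Suppose $\ell(ab)<\ell(cd)$, and let $K=\{x\in V:|cx|\le|cd|\}$. By O.2, $K$ has diameter $|cd|$. By (1), $|xz|=|cz|>|cd|$ for $x\in K$ and $z\notin K$. So $K$ is a cluster, and by (ii) a node. It contains $c$ and $d$, so its label is at least $\ell(cd)$. By (iii), the lowest node containing $a$ and $b$ has smaller diameter than $K$. Hence $|ab|<|cd|$.

(b) By Lemma 2, $|uv|$ is a strictly increasing function of $\ell(uv)$ that vanishes at $0$. The label of a node is the greatest value of $\ell$ within it, which gives (iii) and (iv). If $x,y$ lie in an internal node and $z$ does not, then $\ell(xy)<\ell(xz)$, which gives (i).

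For (ii), let $N$ be the lowest node containing a cluster $C$. Choose $x,y\in C$ in different children of $N$, or $x=y$ if $N$ is a leaf. Every $z\in N$ has $|xz|\le|xy|$, and so belongs to $C$. Thus $C=N$. □

The two theorems now follow together. If the algorithm returns **false**, there is no solution (Lemma 1). Otherwise it returns a cluster tree (Lemma 2), which has an instantiation (Lemmas 3 and 4(b)). Every instantiation has property (2), by definition in a metric space and by Lemma 4(a) in an om-space. It is therefore a solution (Lemma 2).

For the running time, store with each edge the constraints having it as their long, and the number of surviving constraints having it as their short. Setting this up takes time $O(n^2+s)$. Each of the at most $n$ rounds takes time $O(n+e)$ by graph search, plus constant time per deleted constraint. Since $n\le2e$, the total is $O(ne+s)$. □

### Proof of Theorem 2

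Given a solution, let $L_i$ be the greatest length of a long of $\mathcal S_i$. Every short of $\mathcal S_i$ is shorter than $L_i$. So $L_i>0$, and by O.2 every edge of $H_i$ is shorter than $L_i$. These edges include the longs of $\mathcal S_{i+1}$, so $L_1>\dots>L_k>0$. The instantiation given by Lemmas 3(a) and 4(b) has exactly the non-zero lengths $\delta_1,\dots,\delta_k$. □
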